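\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\MAX}{\operatorname{MAX}}
\newcommand{\cR}{\mathcal{R}}

\title{Representing MAX functions with two hidden layers\\ using Euler's identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that
\[
  \MAX_N(x)=\max\{x_1,\ldots,x_N\}
\]
is computed exactly by a ReLU network with two hidden layers. For $N=5,6,7,8$, Wang and Basu~\cite{WB26} showed by computer search that $\MAX_N$ is a rational linear combination of terms
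\[
  \max\Big\{\sum_{i=1}^{k}\max(x_{a_i},x_{b_i}),\ \sum_{i=1}^{k}\max(x_{c_i},x_{d_i})\Big\}
\]
with $k=2,2,3,4$, respectively. Two hidden layers have since been shown to suffice for all $N$ by arguments about polytopes~\cite{BHR26,Zim26}.

Our proof consists of one induction, based on Euler's identity for homogeneous polynomials, and one explicit polynomial. It gives a representation of the above form with $k=N-2$ for every $N\geq3$, and it uses no geometry. Two further hand calculations give $k=2$ for $N=5,6$ and $k=3$ for $N=7,8$. This recovers the theorem of Wang and Basu, including its values of $k$, without a computer.
\end{abstract}

\section{Introduction}

Let $\rho(t)=\max\{0,t\}$ be the {\em ReLU activation function}. A {\em ReLU network with $\ell$ hidden layers} composes $\ell+1$ affine maps, applying $\rho$ to every coordinate between one map and the next. Such networks compute exactly the continuous piecewise linear functions, and on $\R^n$ they need at most $\lceil\log_2(n+1)\rceil$ hidden layers to do so~\cite{ABMM18}. By a theorem of Wang and Sun~\cite{WS05}, the worst case is governed by the function
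\[
  \MAX_N(x)=\max\{x_1,\ldots,x_N\},\qquad N=n+1.
\]
The logarithmic bound was conjectured to be tight in~\cite{HBDS23}. This was refuted in~\cite{BBH25}, where $\MAX_5$ was computed with two hidden layers. Computer searches by Rue{\ss} et al.~\cite{RAB26} and by Wang and Basu~\cite{WB26} then reached $N=12$ and $N=8$, respectively, and Myrisiotis~\cite{Myr26} verified an identity for $N=6$ by hand. Finally, Brunck, Hertrich, Rue{\ss}, Stade and Yehudayoff~\cite{BHR26} proved that two hidden layers suffice for every $N$. Other proofs are due to Zimmermann~\cite{Zim26} and to Tallavarjula and Rastegar~\cite{TR26}.

Following~\cite{WB26}, an {\em atom of degree $k$} is a function on $\R^N$ of the form
\begin{equation}\label{eq:atom}
  \max\{L,R\},\qquad L=\sum_{i=1}^{k}\max(x_{a_i},x_{b_i}),\qquad R=\sum_{i=1}^{k}\max(x_{c_i},x_{d_i}),
\end{equation}
where the indices lie in $[N]=\{1,\ldots,N\}$ and may repeat. Let $V_k$ be the rational span of these atoms. Since $\max\{a,b\}=\rho(a-b)+\rho(b)-\rho(-b)$, each function in $V_k$ is computed by a network with two hidden layers and rational weights. Taking $L=R$ shows that $V_k$ contains all sums $L$, and hence all coordinates. Adding $x_1$ to both $L$ and $R$ then shows that $V_k\subseteq V_{k+1}$. We prove the following.

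\begin{theorem}\label{thm:main}
For every $N\geq3$ we have $\MAX_N\in V_{N-2}$. Moreover, $\MAX_5,\MAX_6\in V_2$ and $\MAX_7,\MAX_8\in V_3$.
\end{theorem}

We will encode a sum of pairwise maxima as a product, with one set of variables for $L$ and another for $R$.

\begin{definition}\label{def:ring}
Given $x\in\R^N$, say that the index $a$ {\em beats} $b$ if $x_a>x_b$, or if $x_a=x_b$ and $a<b$. The {\em winner} of a nonempty set $W\subseteq[N]$ is the element that beats all the others.

Let $K=\Q[t_1,s_1,\ldots,t_N,s_N]$ and $z_i=(t_i,s_i)$. We consider maps $F:\R^N\to K$, added and multiplied pointwise, and regard elements of $K$ as constant maps. Define $z_W=(t_W,s_W)$ by
\[
  z_W(x)=z_a,\qquad\text{where $a$ is the winner of $W$ at $x$.}
\]
Let $\cR$ be the $\Q$-algebra generated by the maps $t_W$ and $s_W$ with $|W|\leq2$. We say that $F$ has {\em bidegree} $(k,l)$ if all its values are homogeneous of degree $k$ in the $t_i$ and of degree $l$ in the $s_i$. Finally, define the function $\Lambda F:\R^N\to\R$ as follows: $\Lambda F(x)$ is obtained from the polynomial $F(x)$ by replacing each monomial $t^\eta s^\theta$ with the number $|\langle\eta-\theta,x\rangle|$.
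\end{definition}

Note that $\Lambda$ is $\Q$-linear and that $K\subseteq\cR$. Let $\chi_{ab}(x)$ be $1$ if $a$ beats $b$ and $0$ otherwise. Then
\begin{equation}\label{eq:edge}
  \chi_{ab}\,(t_a-t_b)=t_{\{a,b\}}-t_b\in\cR,\qquad \chi_{ab}\,(s_a-s_b)=s_{\{a,b\}}-s_b\in\cR.
\end{equation}

\begin{lemma}\label{lem:decode}
The bihomogeneous components of an element of $\cR$ lie in $\cR$. If $F\in\cR$ has bidegree $(k,k)$ with $k\geq1$, then $\Lambda F\in V_k$.
\end{lemma}

\begin{proof}
The generators of $\cR$ have bidegree $(1,0)$ or $(0,1)$. This gives the first claim, and shows that $F$ is a rational combination of products $\prod_{i=1}^k t_{\{a_i,b_i\}}s_{\{c_i,d_i\}}$. In the notation of~\eqref{eq:atom}, $\Lambda$ sends such a product to $|L-R|=2\max\{L,R\}-L-R\in V_k$.
\end{proof}

\subsection{The approaches in earlier work}

The papers~\cite{RAB26,WB26} sum atoms over orbits of the symmetric group and restrict to $x_1\geq\cdots\geq x_N$. Requiring the nonlinear terms to cancel gives a linear system, which is solved by computer. In~\cite{WB26} the system for $N=8$ has 193,623 variables, and the identities for $N=7$ and $N=8$ contain 109 and 1,290 orbit sums.

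The proofs in~\cite{BHR26,Zim26} treat $\MAX_N$ as the support function of a simplex. They express it through pyramids over parallelepipeds, up to support functions of polytopes of lower dimension. The first proof in~\cite{BHR26} uses chain complexes of polytopes and the Jessen--Thorup theorem on scissors congruence. The second uses a subdivision of a dilated simplex, a signed count of walks and the valuation property of support functions. In both, the lower-dimensional remainder is handled by induction, after reducing it to maxima of fewer linear forms. Zimmermann~\cite{Zim26} indexes the pyramids by caterpillar trees and controls the remainder by analyzing their exposed faces. His first layer, like ours, needs only coordinates and pairwise comparisons.

\subsection{Our approach}\label{sec:approach}

We work with polynomials in place of polytopes, and proceed in two steps.
\begin{enumerate}
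\item We show that a polynomial with enough critical points among the $z_j$ lands in $\cR$ when it is evaluated at $z_W$, however large $W$ is.
\item We write down one such polynomial that $\Lambda$ sends to $2\MAX_N$ plus a linear function.
\end{enumerate}
The first step is the proposition below, and the second is Section~\ref{sec:all}.

\paragraph{Polynomials with prescribed critical points.}
Let $z=(\tau,\sigma)$ be two new variables. For $J\subseteq[N]$, let $I_J$ be the ideal of $K[\tau,\sigma]$ generated by the products $\prod_{j\in J}f_j$ with $f_j\in\{\tau-t_j,\ \sigma-s_j\}$. For $Q\in K[\tau,\sigma]$, write $Q(z_W)$ for the map $\R^N\to K$ obtained by substituting $z=z_W$.

\begin{proposition}\label{prop:key}
Let $J\subseteq W\subseteq[N]$ with $W\neq\emptyset$ and $|W\setminus J|\leq2$. If $Q\in K[\tau,\sigma]$ satisfies $\partial_\tau Q,\partial_\sigma Q\in I_J$, then $Q(z_W)\in\cR$.
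\end{proposition}

\begin{proof}
We use induction on $|W|$. For $|W|\leq2$ the claim holds by the definition of $\cR$. Otherwise, since shrinking $J$ enlarges $I_J$, we may assume that $W\setminus J$ consists of exactly two elements $a,b$.

View $K[\tau,\sigma]$ as the polynomial ring in the coordinates of $z-z_a$ and $z_j-z_a$ $(j\in J)$, which we give degree one, and of $z_i$ $(i\notin J)$, which we give degree zero. The ideal $I_J$ is homogeneous for this grading, so each homogeneous component of $Q$ satisfies the hypothesis. Thus we may assume that $Q$ is homogeneous of degree $d$. If $d=0$, then $Q\in K\subseteq\cR$. If $d>0$, we use Euler's identity
\[
  d\,Q=(z-z_a)\cdot\nabla_zQ+\sum_{j\in J}(z_j-z_a)\cdot\nabla_{z_j}Q
\]
and show that every term on the right lies in $\cR$ after the substitution $z=z_W$.

The first term belongs to $I_{W\setminus\{b\}}$. A generator $\prod_jf_j$ of this ideal vanishes at $z_W$ unless $b$ is the winner of $W$. Its value at $z_W$ is therefore $\prod_{j\in W\setminus\{b\}}\chi_{bj}f_j(z_b)$, which lies in $\cR$ by~\eqref{eq:edge}.

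Next fix $j\in J$ and put $Q_j=\partial Q/\partial t_j$. Deleting the loser of $\{a,j\}$ does not change the winner of $W$, so
\[
  (t_j-t_a)\,Q_j(z_W)=\chi_{ja}\,(t_j-t_a)\,Q_j(z_{W\setminus\{a\}})-\chi_{aj}\,(t_a-t_j)\,Q_j(z_{W\setminus\{j\}}).
\]
The ideal $I_{J\setminus\{j\}}$ contains $I_J$, and its generators do not involve $z_j$. Hence it contains $\partial_\tau Q_j$ and $\partial_\sigma Q_j$. Each of $W\setminus\{a\}$ and $W\setminus\{j\}$ consists of $J\setminus\{j\}$ and two more elements. So the right side lies in $\cR$ by induction and~\eqref{eq:edge}. The same argument applies to $(s_j-s_a)\,\partial Q/\partial s_j$.
\end{proof}

\subsection{Comparison of this paper to~\cite{WB26,BHR26,Zim26}}

Lemma~\ref{lem:decode}, Proposition~\ref{prop:key} and Theorem~\ref{thm:all} are a complete proof that two hidden layers compute $\MAX_N$ for all $N$. In contrast to~\cite{BHR26,Zim26}, there is no subdivision, no valuation and no lower-dimensional remainder. The only counting fact we use is that the alternating sum over the subsets of a nonempty set vanishes. Unlike~\cite{Zim26}, we do not estimate the width of the second layer.

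Sections~\ref{sec:six} and~\ref{sec:eight} are needed only to reach the degrees in~\cite{WB26}. For $\MAX_8$ we obtain degree three, as in~\cite{RAB26}, and hence also degree four. Averaging over coordinate permutations turns our identities into rational combinations of the orbit sums of~\cite{WB26}. Such combinations are not unique, as is pointed out there, and we do not claim to reproduce the particular coefficient lists of that paper. The earlier proofs of degree three that we know for $\MAX_7$ and $\MAX_8$ are computer assisted. We have not seen the manuscripts~\cite{TR26,Sch26}; the construction in the former is described in~\cite{BHR26} as similar to the second one given there.

Several of our ingredients have precedents. The atoms come from~\cite{RAB26,WB26}, as does the device of cancelling ambiguous terms on a sorted chamber, which we use in Sections~\ref{sec:six} and~\ref{sec:eight}. Turning sums of support functions into products is the idea behind the polytope algebra and its description by piecewise polynomials~\cite{McM89,Bri97}. Euler's identity is an infinitesimal dilation, and dilation is also a key step of the homological proof in~\cite{BHR26}. Unwinding our induction produces products of the factors~\eqref{eq:edge} along caterpillars, the trees of~\cite{Zim26}.

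\section{An exact identity for $\MAX_N$}\label{sec:all}

Let $N\geq3$ and $J=[N-2]$. For $U\subseteq J$, write $t^U=\prod_{j\in U}t_j$ and $s^U=\prod_{j\in U}s_j$. Define
\[
  Q=\sum_{\emptyset\neq U\subseteq J}\frac{(-1)^{|U|}}{|U|}\,\big(\tau^{|U|}-t^U\big)\big(\sigma^{|U|}-s^U\big)\,t^{J\setminus U}s^{J\setminus U}.
\]

\begin{theorem}[Exact $\MAX_N$ identity]\label{thm:all}
The map $F=Q(z_{[N]})$ lies in $\cR$, and
\begin{equation}\label{eq:all}
  \MAX_N(x)=\frac1{N-2}\sum_{j\in J}x_j+\frac12\,\Lambda F(x).
\end{equation}
Consequently, $\MAX_N\in V_{N-2}$.
\end{theorem}

\begin{proof}
Differentiating term by term gives
\[
  \tau\,\partial_\tau Q=\sum_{U\subseteq J}(-\tau)^{|U|}\big(\sigma^{|U|}-s^U\big)\,t^{J\setminus U}s^{J\setminus U}
  =\prod_{j\in J}(t_js_j-\tau\sigma)-\prod_{j\in J}s_j(t_j-\tau).
\]
Write $t_js_j-\tau\sigma=s_j(t_j-\tau)+\tau(s_j-\sigma)$ and expand the first product. One term cancels the second product, and all other terms lie in $\tau I_J$. Thus $\partial_\tau Q\in I_J$, and by symmetry $\partial_\sigma Q\in I_J$. Proposition~\ref{prop:key} gives $F\in\cR$.

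We now apply $\Lambda$ to the summand indexed by $U$. The factor $t^{J\setminus U}s^{J\setminus U}$ has no effect. The monomials $\tau^{|U|}\sigma^{|U|}$ and $t^Us^U$ give zero. Each of $\tau^{|U|}s^U$ and $t^U\sigma^{|U|}$ gives $|U|\MAX_N(x)-\sum_{j\in U}x_j$, because this number is nonnegative. Hence
\[
  \frac12\,\Lambda F(x)=\sum_{\emptyset\neq U\subseteq J}(-1)^{|U|-1}\Big(\MAX_N(x)-\frac1{|U|}\sum_{j\in U}x_j\Big).
\]
The signs add up to $1$. So the right side is $\MAX_N(x)$ minus a symmetric linear form in $(x_j)_{j\in J}$ whose coefficients add up to $1$. This is~\eqref{eq:all}. Since $F$ has bidegree $(N-2,N-2)$, Lemma~\ref{lem:decode} gives the last claim.
\end{proof}

\begin{remark}[Origin of the polynomial]
A primitive of $\prod_{j\in J}(1-\tau/t_j)\,d\tau/\tau$ has a critical point at every $t_j$, but it contains the term $\log\tau$. Take this primitive in the variables $(\tau\sigma,t_js_j)$, and subtract its versions in $(\tau,t_j)$ and in $(\sigma,s_j)$. The logarithms cancel, and multiplying by $t^Js^J$ gives $Q$ up to a term free of $z$.
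\end{remark}

\section{An exact degree-two identity for $\MAX_5$ and $\MAX_6$}\label{sec:six}

To lower the degree, let $N=2n$ and group the indices into the {\em pairs} $\{1,2\},\ldots,\{2n-1,2n\}$. Put $\zeta_W=t_W+s_W$ and $\zeta_a=t_a+s_a$. Proposition~\ref{prop:key} has the following form for pairs.

\begin{lemma}\label{lem:pairs}
Let $p_0,\ldots,p_m$ be distinct pairs with union $W$, and let $q\in\cR[\xi]$. Then
\[
  \int_0^{\zeta_W}q(\xi)\prod_{i=1}^m(\xi-\zeta_{p_i})^2\,d\xi\in\cR.
\]
\end{lemma}

\begin{proof}
For a pair $p=\{a,b\}$, checking the two possible winners gives
\[
  (\xi-\zeta_p)^2=(\xi-\zeta_a)(\xi-\zeta_b)-\chi_{ab}\,(\zeta_a-\zeta_b)(\xi-\zeta_a)-\chi_{ba}\,(\zeta_b-\zeta_a)(\xi-\zeta_b).
\]
So the integrand is a sum of terms $r\,\xi^e\prod_{j\in J}(\xi-\zeta_j)$, where $r\in\cR$, $J\subseteq W\setminus p_0$, and $J$ contains the winners of $p_1,\ldots,p_m$ at every $x$ with $r(x)\neq0$. In such a term we may replace the upper limit by $\zeta_{J\cup p_0}$. Now apply Proposition~\ref{prop:key} to the set $J\cup p_0$ and the polynomial $\int_0^{\tau+\sigma}\xi^e\prod_{j\in J}(\xi-\zeta_j)\,d\xi$.
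\end{proof}

At each $x$, rank the pairs according to their winners. If $a$ is the winner of the pair of rank $i$, put $y_i=x_a$, $u_i=t_a$ and $v_i=s_a$. Thus
\[
  \MAX_{2n}(x)=y_1\geq y_2\geq\cdots\geq y_n.
\]
For $i<j$ define
\[
  C_{ij}=-(u_i-u_j)^2(v_i-v_j),\qquad E_{ij}=(u_i-u_j)^3,
\]
and let $C^*_{ij},E^*_{ij}$ be obtained by exchanging $u$ and $v$.

Fix two pairs $p,p'$, and let $i<j$ be their ranks, which depend on $x$. By Lemma~\ref{lem:pairs} with $m=1$, both $(\zeta_{p\cup p'}-\zeta_p)^3$ and $(\zeta_{p\cup p'}-\zeta_{p'})^3$ lie in $\cR$. Their sum is $(u_i-u_j+v_i-v_j)^3$. Taking bihomogeneous components, we find that
\begin{equation}\label{eq:cubics}
  C_{ij},\ C^*_{ij},\ E_{ij},\ E^*_{ij}\in\cR\qquad\text{when $i<j$ are the ranks of two fixed pairs.}
\end{equation}
Below we always sum over all choices of ranks, which is the same as summing over all choices of fixed pairs.

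The map $\Lambda$ sends $u^\eta v^\theta$ to $|\langle\eta-\theta,y\rangle|$, so we may put $v_i=1/u_i$ when computing it. We write $\doteq$ for equality after this substitution. We write $[c]$ for the Laurent monomial $u^c$, with a bar for a minus sign. For example, in the variables $u_i,u_j$,
\begin{equation}\label{eq:CE}
  C_{ij}\doteq[2\bar1]-3[10]+3[01]-[\bar12],\qquad E_{ij}\doteq[30]-3[21]+3[12]-[03].
\end{equation}

\begin{theorem}[Degree-two representations]\label{thm:six}
$\MAX_5,\MAX_6\in V_2$.
\end{theorem}

\begin{proof}
Let $n=3$ and $F=C_{12}v_3+C_{13}v_2+C_{23}v_1$. This map lies in $\cR$ by~\eqref{eq:cubics} and has bidegree $(2,2)$. When we expand it by~\eqref{eq:CE}, the two occurrences of $[\bar12\bar1]$ cancel:
\[
  F\doteq2[2\bar1\bar1]-2[\bar1\bar12]+3\big([01\bar1]+[0\bar11]-[1\bar10]-[\bar110]+[\bar101]-[10\bar1]\big).
\]
Since $y_1\geq y_2\geq y_3$, we get $\Lambda F=-4(y_1-2y_2+y_3)$. Therefore
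\[
  6y_1=3\sum_{i<j}\max\{y_i,y_j\}-\sum_iy_i-\frac14\,\Lambda F.
\]
The two sums lie in $V_1$, and $\Lambda F\in V_2$ by Lemma~\ref{lem:decode}. So $\MAX_6\in V_2$. Setting $x_6=x_5$ gives $\MAX_5\in V_2$.
\end{proof}

\section{An exact degree-three identity for $\MAX_7$ and $\MAX_8$}\label{sec:eight}

We keep the notation of Section~\ref{sec:six}, now with $n=4$. One more element of $\cR$ is needed.

\begin{lemma}\label{lem:quintic}
Fix three pairs, and let $w_1,w_2,w_3$ be their values $\zeta_p$, listed in order of rank. Then
\[
  \Psi=2w_2^5-5(w_1+w_3)w_2^4+5(w_1+w_3)^2w_2^3+15w_1^2w_2w_3^2\in\cR.
\]
\end{lemma}

\begin{proof}
Let $G(w)=\int_0^w\sum_{i<j}(\xi-w_i)^2(\xi-w_j)^2\,d\xi$. The integrand is symmetric in the three pairs. Applying Lemma~\ref{lem:pairs} to each of its terms shows that $G(\zeta_W)\in\cR$ whenever $W$ is the union of two or three of them. The union of all three gives $G(w_1)$, and the unions of two give a total of $2G(w_1)+G(w_2)$. Hence $G(w_2)\in\cR$. With $e=w_1+w_3$ and $g=w_1w_3$, integration gives
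\[
  G(w_2)=\tfrac4{15}w_2^5-\tfrac23ew_2^4+\tfrac23e^2w_2^3-egw_2^2+g^2w_2 .
\]
So $\tfrac2{15}\Psi=G(w_2)+w_1w_2w_3(w_1w_2+w_1w_3+w_2w_3)$. The last term is symmetric, and hence lies in $\cR$.
\end{proof}

\begin{theorem}[Degree-three representations]\label{thm:eight}
$\MAX_7,\MAX_8\in V_3$.
\end{theorem}

\begin{proof}
We first list some functions in $V_3$. For an integer vector $c$ with four entries and sum zero, let $S(c)$ be the sum of $|\langle c',y\rangle|$ over the distinct rearrangements $c'$ of $c$. This is symmetric in the four pair maxima, so it lies in $V_3$ if the positive entries of $c$ add up to at most $3$. Next put
\[
  A=\frac12\sum C_{ij}C^*_{lm},\qquad B=\frac12\sum E_{ij}E^*_{lm},
\]
where the sums run over the six choices of $i<j$ and $l<m$ with $\{i,j,l,m\}=[4]$. By~\eqref{eq:cubics} and Lemma~\ref{lem:decode}, $\Lambda A,\Lambda B\in V_3$.

By the binomial theorem, the monomials of $\Psi$ have the following components of bidegree $(3,2)$, up to $\doteq$ and the symmetry $w_1\leftrightarrow w_3$:
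\begin{gather*}
  w_2^5:\ 10[010],\qquad w_1w_2^4:\ 6[100]+4[\bar120],\qquad w_1^2w_2^3:\ 3[2\bar10]+6[010]+[\bar230],\\
  w_1w_2^3w_3:\ [\bar13\bar1]+3[11\bar1]+3[1\bar11]+3[\bar111],\\
  w_1^2w_2w_3^2:\ [21\bar2]+[\bar212]+4[010]+2[2\bar10]+2[0\bar12].
\end{gather*}
So that component of $\Psi/5$ is $D_0+6([11\bar1]+[1\bar11]+[\bar111])-6([100]+[010]+[001])$, where
\begin{align*}
  D_0={}&2[\bar13\bar1]+3\big([21\bar2]+[\bar212]\big)+\big([\bar230]+[03\bar2]\big)\\
  &-4\big([\bar120]+[02\bar1]\big)+9\big([2\bar10]+[0\bar12]\big)+34[010].
\end{align*}
Multiply the component by the variable $v$ of the fourth pair, and sum over the four choices of that pair. This gives an element of $\cR$ of bidegree $(3,3)$. The two symmetric brackets contribute multiples of $S(11\bar1\bar1)$ and $S(1\bar100)$ to its image under $\Lambda$. Hence $\Lambda D\in V_3$, where $D$ is obtained from $D_0$ by inserting an entry $\bar1$ in each of the four positions and summing.

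We now combine these functions into one that is linear in $y$. As in~\cite{WB26}, call $c$ {\em ambiguous} if its partial sums $h_1,h_2,h_3$ take both signs. If $c$ is not ambiguous, then
\begin{equation}\label{eq:abel}
  |\langle c,y\rangle|=\sum_{i=1}^3|h_i|\,(y_i-y_{i+1}).
\end{equation}
Each of $A,B,D$ is unchanged when all its exponent vectors are reversed. Up to sign, each of these vectors has only two nonzero entries, and so is not ambiguous, or is a rearrangement of $3\bar1\bar1\bar1$, $3\bar2\bar10$, $2\bar1\bar10$ or $21\bar1\bar2$. Table~\ref{tab:cancel} lists all ambiguous rearrangements, up to sign and reversal. Its entries are read off from~\eqref{eq:CE} and $D_0$. For example, deleting a $\bar1$ from $0\bar12\bar1$ leaves $02\bar1$ or $0\bar12$, which gives the entry $-4+9=5$.

\begin{table}[htbp]
\centering
\begin{tabular}{lrrrr}
\toprule
$c$ & $D$ & $B$ & $A$ & $6D+B-9A$\\
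\midrule
$\bar13\bar1\bar1$ & $4$ & $0$ & $0$ & $24$\\
\midrule
$0\bar23\bar1$, \ $\bar203\bar1$ & $0$ & $3$ & $0$ & $3$\\
$\bar230\bar1$, \ $\bar23\bar10$ & $1$ & $-3$ & $0$ & $3$\\
\midrule
$0\bar12\bar1$ & $5$ & $0$ & $0$ & $30$\\
$\bar102\bar1$ & $-4$ & $0$ & $-6$ & $30$\\
\midrule
$2\bar2\bar11$ & $0$ & $9$ & $1$ & $0$\\
$2\bar1\bar21$ & $3$ & $-9$ & $1$ & $0$\\
$1\bar22\bar1$ & $0$ & $-9$ & $-1$ & $0$\\
\bottomrule
\end{tabular}
\caption{The coefficient of $[c]$ plus the coefficient of $[-c]$, for ambiguous $c$}
\label{tab:cancel}
\end{table}

The last column is constant on each block. So all ambiguous terms cancel in
\[
  f=\Lambda(6D+B-9A)-24\,S(3\bar1\bar1\bar1)-3\,S(3\bar2\bar10)-30\,S(2\bar1\bar10)\in V_3 .
\]
By~\eqref{eq:abel} and the symmetry under reversal, $f=\kappa_1(y_1-y_2)+\kappa_2(y_2-y_3)+\kappa_1(y_3-y_4)$ for some constants $\kappa_1,\kappa_2$. We find them by evaluating at two points:
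\[
\begin{array}{c|cccccc|c}
 y&\Lambda D&\Lambda B&\Lambda A&S(3\bar1\bar1\bar1)&S(3\bar2\bar10)&S(2\bar1\bar10)&f\\ \hline
 (1,0,0,0)&144&0&0&6&36&12&252\\
 (1,1,0,0)&240&-24&-24&8&48&16&816
\end{array}
\]
To check the values of $\Lambda D$, write $D_0=\sum d_c[c]$. Then $\sum d_c=54$, $\sum d_c|c_1|=30$ and $\sum d_c|c_1-1|=60$, and the two values are $54+3\cdot30$ and $4\cdot60$. In the sums defining $A$ and $B$, a product contributes zero if $y_i=y_j$ or $y_l=y_m$. This leaves four products at the second point, each contributing $\sum_{a,b=0}^3(-1)^{a+b}\binom3a\binom3b|a-b|=-12$.

Thus $\kappa_1=252$ and $\kappa_2=816$. Since $S(1\bar100)=6(y_1-y_2)+8(y_2-y_3)+6(y_3-y_4)$, we obtain
\[
  480\,(y_2-y_3)=f-42\,S(1\bar100)\in V_3.
\]
Finally, $\sum_{i<j<l}\max\{y_i,y_j,y_l\}=3y_1+y_2$ lies in $V_2$ by Theorem~\ref{thm:six}, and $\sum_{i<j}\max\{y_i,y_j\}=3y_1+2y_2+y_3$ lies in $V_1$. Hence
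\[
  6\MAX_8=3(3y_1+y_2)-(3y_1+2y_2+y_3)-(y_2-y_3)\in V_3.
\]
Setting $x_8=x_7$ gives $\MAX_7\in V_3$.
\end{proof}

Theorems~\ref{thm:all}, \ref{thm:six} and~\ref{thm:eight} together prove Theorem~\ref{thm:main}.

\section{Conclusion}

All the representations above rest on one observation. After multiplication by $t_j-t_a$, a single pairwise comparison removes one candidate for the maximum, and Euler's identity supplies such factors. Applied to one explicit polynomial, this gives $\MAX_N$ with atoms of degree $N-2$. Applied to pairs of inputs, it reduces the degree bounds for $N\leq8$ to calculations in three and four variables. We have not determined whether the second method gives degree $n-1$ for $\MAX_{2n}$ when $n\geq5$.

\end{document}
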